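# The Exact Relaxation and Sharp Gap Exponents for Steerable, Locally Polyhedral Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-up rounding approximates relaxed solutions of mixed-integer optimal control problems at a linear rate, but it violates vanishing constraints by an amount proportional to the mesh size $\bar\Delta$. We determine what happens when no violation is allowed. We consider autonomous systems with finitely many bounded Lipschitz modes. The constraints are assumed to be polyhedral in local coordinates, which the least restricted modes can steer in every direction, and the initial state is interior to the union of the constraint sets. We identify the closure of the feasible trajectories, which can be strictly smaller than the trajectory set of the convexified problem. Exactly feasible controls on any sufficiently fine grid approximate this closure within $O(\bar\Delta^E)$. The exponent is governed by an integer $d$, the conflict depth of the constraints: $E=1$ for $d=0$, and $E=1/(d+2)$ for $d\ge1$. For every $d$, we construct a problem with Lipschitz objective for which no better exponent holds.

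## 1. Introduction

Many Mixed-Integer Optimal Control Problems (MIOCPs) have modes that are available in only part of the state space, such as a gear with a speed range. After partial outer convexification, a problem with $M$ modes reads

$$
\begin{aligned}
\inf_{x,\omega}\ &\phi(x(1))\\
\text{s.t. }&\dot x(t)=\textstyle\sum_{i=1}^M\omega_i(t)f_i(x(t)),\qquad x(0)=x_0,\\
&\omega(t)\in\{e_1,\dots,e_M\},\\
&0\le\omega_i(t)\,c_i(x(t)),\qquad 1\le i\le M,
\end{aligned}\tag{BC}
$$

for a.e. $t\in[0,1]$. The last line is the *vanishing constraint*. It confines mode $i$ to $K_i:=\{x:c_i(x)\ge0\}$. The usual relaxation (RC) replaces $\omega$ by a control $\alpha$ with values in the unit simplex.

Without constraints, binary trajectories are dense among relaxed ones by the Filippov–Ważewski theorem. On a grid of mesh size $\bar\Delta$, Veliov [15] obtained the order $\bar\Delta^{1/2}$, and Sager, Bock and Diehl [12] obtained the order $\bar\Delta$. Kirches, Lenders and Manns [10, 11] extended the linear bound to vanishing constraints with their algorithm (SUR-SOS-VC). The rounded control is feasible up to a tolerance $\delta=O(\bar\Delta)$. They point to an example of Cesari [8] to show that some tolerance is needed.

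The tolerance can change the problem. Let $\dot x=1$ be allowed for $x\ge0$ and $\dot x=-1$ for $x\le0$, and add two unconstrained but expensive modes $\dot x=\pm1$. A relaxed control can rest at $0$ for free. A feasible binary control has to pay in order to stay near $0$. This raises two questions. Which relaxation belongs to (BC) itself, and how fast do exactly feasible grid controls approach it?

For a state constraint shared by all modes, density and first-order approximation are known under inward pointing conditions [2, 9]; see also [1]. Dynamics that change across interfaces are treated in the theory of stratified control problems [3–6], from which we borrow the idea of normal controllability. That theory prescribes velocities on the strata or derives them from the adjacent regions. To our knowledge, it answers neither question for (BC) where several constraint surfaces meet.

### 1.1. Contributions

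We answer both questions under the polyhedrality and steering conditions of Assumption 3.1.

- The closure of the feasible trajectories is described by a pointwise condition $\alpha(t)\in\mathcal A(x(t))$. On equidistant grids, a tolerance $o(\bar\Delta)$ produces no further limits.
- Exactly feasible grid controls approximate this closure with order $1$ if the conflict depth $d$ is zero, and with order $1/(d+2)$ otherwise.
- Each of these exponents is optimal over the problems of depth $d$. The lower bounds hold for all feasible controls on equidistant grids, however they are computed.

The main step cuts a trajectory into pieces, selects boundedly many of them and dilates them. Cutting and reassembling curves is also central to the work of Burago [7] and Tran and Yu [14] on periodic problems, although our cutting rule is different. The depth plays a role similar to that of the singularity degree in Sturm's error bounds [13]. The bound of [11] is used as well: it lets us pay only for changes between conflicting groups of modes, however many switches occur within a group.

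### 1.2. Structure of the Article

Section 2 defines depth and paths, and Section 3 states the results. Section 4 proves the relaxation theorem and the upper bound, taking one proposition on paths for granted. Section 5 proves that proposition and constructs the worst-case problems. Section 6 discusses the scope, and Appendix A compares the exact relaxation with (RC).

## 2. Notation

The fields $f_i:\mathbb R^n\to\mathbb R^n$ are Lipschitz and bounded by $F$. The objective $\phi$ is Lipschitz and the sets $K_i$ are closed. We put $K:=\bigcup_iK_i$ and $I(x):=\{i:x\in K_i\}$. The unit simplex of $\mathbb R^M$ is $S$, and $f(x)\beta:=\sum_i\beta_if_i(x)$. We write $B(x,r)$ for closed Euclidean balls, $r^+:=\max\{r,0\}$, and $[\,\cdot\,]$ for the Iverson bracket. Positive constants $C,c$ may change from line to line.

A grid $G$ of $[0,1]$ has largest interval length $\bar\Delta$ and smallest interval length $\underline\Delta$. The feasible trajectories of (BC) and (RC) form the sets $\mathcal B$ and $\mathcal R$, with the supremum norm. The set $\mathcal B_G\subset\mathcal B$ comes from feasible binary controls that are constant on the intervals of $G$. Their constraints hold throughout each interval.

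A *family* $\mathcal P=(P_i)_{i\in I}$, $I\subset\{1,\dots,M\}$, consists of convex polyhedral cones in $\mathbb R^k$ with nonempty interiors. Its *lineality space* is $L:=\bigcap_i(P_i\cap-P_i)$. Its *localization* $\mathcal P^z$ at a point $z$ consists of the cones $P_i+\mathbb Rz$ for those $i$ with $z\in P_i$. Near $z$, the families $\mathcal P$ and $\mathcal P^z$ coincide. A family has finitely many distinct localizations.

**Definition 2.1** (Conflict depth). A set of modes is *compatible* if it is empty or its cones have a common interior point. We set

$$
\operatorname{depth}\mathcal P:=
\begin{cases}
0&\text{if $I$ is compatible},\\
1+\max_{z\notin L}\operatorname{depth}\mathcal P^z&\text{otherwise}.
\end{cases}
$$

The lineality space of $\mathcal P^z$ contains $L+\mathbb Rz$. Hence the recursion ends, and the depth is at most $k-\dim L$.

**Definition 2.2** (Paths). Let a family and velocities $a_i\in\mathbb R^k$ be given. A *path* $\Gamma$ is a finite concatenation of segments of two kinds.

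- A *move* in mode $i$ of duration $h$ is a segment from $z$ to $z+ha_i$ that is contained in $P_i$.
- A *jump* is an arbitrary straight segment.

The vector $\tau(\Gamma)\in\mathbb R_+^M$ lists the total durations of the modes, and $J(\Gamma)$ is the total length of the jumps. A *run* is a sequence of consecutive segments whose modes form a compatible set. The least number of runs into which $\Gamma$ can be divided is $N(\Gamma)$.

We parametrize moves by duration and jumps by arc length. The parameter interval has length $\ell(\Gamma):=\|\tau(\Gamma)\|_1+J(\Gamma)$. For $\lambda>0$, the dilation $\lambda\Gamma$ is again a path. Dilation multiplies $\tau$ and $J$ by $\lambda$ and preserves $N$.

**Remark 2.3.** Let $\pi$ be a linear surjection. The families $(P_i)$ and $(\pi^{-1}P_i)$ have the same compatible sets and the same depth. If their velocities correspond under $\pi$, then paths can be projected by $\pi$. They can also be lifted, using a right inverse of $\pi$ for the jumps. Both operations preserve $\tau$ and $N$, and increase $J$ by at most a constant factor.

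## 3. Statement of the Result

**Assumption 3.1** (Polyhedrality and steering). We have $x_0\in\operatorname{int}K$. Every $\bar x\in K$ has a *chart*. It consists of an open ball $U$ around $\bar x$, a $C^{1,1}$ map $y:U\to\mathbb R^k$ with $k\ge0$ and $y(\bar x)=0$, and a family $(P_i)_{i\in I(\bar x)}$, such that:

1. $K_i\cap U=y^{-1}(P_i)$ for $i\in I(\bar x)$, and $K_i\cap U=\emptyset$ otherwise.
2. The modes in some nonempty set $I_*\subset I(\bar x)$ share one cone $P_*$, which contains all $P_i$, and
$$0\in\operatorname{int}\operatorname{conv}\{Dy(\bar x)f_i(\bar x):i\in I_*\}.$$

For example, suppose that each component of each $c_i$ is one of $\pm g_1,\dots,\pm g_m$ with $g_j\in C^{1,1}$, and that no mode uses both signs of one function. Then (1) holds with $y$ consisting of the $g_j$ that vanish at $\bar x$. Condition (2) asks that the least restricted modes can steer these functions. It does not ask for controllability of the full state.

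**Definition 3.2** (Exact convexification). The *tangent system* at $x\in K$ consists of the tangent cones $T_i(x)$ of $K_i$ at $x$ and the constant velocities $f_i(x)$, for $i\in I(x)$. Put

$$
\mathcal A(x):=\left\{\alpha\in S:\ \begin{array}{l}\text{the tangent system has paths $\Gamma_m$ starting at $0$}\\ \text{with }J(\Gamma_m)\to0\text{ and }\tau(\Gamma_m)\to\alpha\end{array}\right\},
$$

and $\mathcal A(x):=\emptyset$ outside $K$. Let $\mathcal E$ be the set of solutions, with measurable $\alpha$, of

$$
\dot x(t)=f(x(t))\alpha(t),\qquad x(0)=x_0,\qquad\alpha(t)\in\mathcal A(x(t))\ \text{ a.e.}\tag{EC}
$$

The *depth $d$ of the problem* is the largest depth of the families $(T_i(x))_{i\in I(x)}$, $x\in K$.

We have $d\le n$. The case $d=0$ is a joint constraint qualification of Mangasarian–Fromovitz type for the available modes.

**Theorem 3.3** (Exact relaxation). *Let Assumption 3.1 hold.*

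1. *The set $\mathcal E$ is nonempty and compact, and $\overline{\mathcal B}=\mathcal E\subset\mathcal R$.*
2. *Let $x_m$ be trajectories of binary controls on grids $G_m$, with $\operatorname{dist}(x_m(t),K_i)\le\delta_m$ whenever mode $i$ is used. If $\delta_m/\underline\Delta(G_m)\to0$, then every uniform limit of the $x_m$ lies in $\mathcal E$.*

**Theorem 3.4** (Integrality gap without tolerance). *Let Assumption 3.1 hold. Put $E:=1$ if $d=0$ and $E:=1/(d+2)$ if $d\ge1$. There are $C,\Delta_0>0$, depending only on the problem, such that every grid with $\bar\Delta\le\Delta_0$ satisfies*

$$
\sup_{x\in\mathcal E}\ \min_{x_G\in\mathcal B_G}\|x-x_G\|_\infty\le C\bar\Delta^E .
$$

*In particular,*

$$
0\le\min_{\mathcal B_G}\phi(x(1))-\min_{\mathcal E}\phi(x(1))\le C\bar\Delta^E.\tag{3.1}
$$

**Theorem 3.5** (Sharpness). *For every $d\ge0$, there are a problem of depth $d$ satisfying Assumption 3.1 and a constant $c>0$ such that the difference in (3.1) is at least $c\bar\Delta^E$ on every equidistant grid.*

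The next statement locates the difference between (EC) and (RC).

**Proposition 3.6.** *Let Assumption 3.1 hold in (1) and (2).*

1. *Let $(x,\alpha)$ be feasible for (RC). Suppose that for a.e. $t$ the cones $T_i(x(t))$ with $\alpha_i(t)>0$ have a common interior point. Then $x\in\mathcal E$. In particular, $d=0$ implies $\mathcal E=\mathcal R$.*
2. *Suppose the chart at $x$ has $k=1$. Put $a_i:=Dy(x)f_i(x)$, and let $I_\pm$ be the modes with $P_i=\pm[0,\infty)$. Let $\alpha\in S$ be supported in $I(x)$, with $a\cdot\alpha=0$. Then $\alpha\in\mathcal A(x)$ if and only if $\alpha=\alpha'+\alpha''$, where $\alpha',\alpha''\ge0$ vanish on $I_-$ and $I_+$, respectively, and $a\cdot\alpha'=a\cdot\alpha''=0$.*
3. *For every incompatible family $(P_i)$, there is a problem with constant fields that satisfies Assumption 3.1 and has $\min_{\mathcal R}\phi(x(1))<\min_{\mathcal E}\phi(x(1))$. Its constrained modes have $K_i=P_i\times\mathbb R$, and its other modes are unconstrained.*

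## 4. (EC) Is the Limit of the Exactly Feasible Grid Problems

Assumption 3.1 holds throughout this section.

### 4.1. Elementary properties of charts and paths

In a chart, write $a_i(x):=Dy(x)f_i(x)$ and $A(x)\beta:=\sum_i\beta_ia_i(x)$.

**Lemma 4.1.** *After shrinking $U$, there are a Lipschitz map $\beta^0:U\to S$ and a locally Lipschitz map $R:U\times\mathbb R^k\to\mathbb R^M_+$, with values supported in $I_*$, such that*

$$
A(x)\beta^0(x)=0,\qquad A(x)R(x,w)=w,\qquad\|R(x,w)\|_1\le C|w|.
$$

*Proof.* Let $A_*(x)$ consist of the columns in $I_*$. By Assumption 3.1 (2), the matrix $A_*(\bar x)$ is surjective and has a strictly positive kernel vector. Project this vector onto $\ker A_*(x)$ and normalize it to obtain $\beta^0(x)$. Near $\bar x$, its entries in $I_*$ are bounded away from zero. Now take $R(x,w):=A_*(x)^\dagger w+C|w|\beta^0(x)$, where $\dagger$ denotes the pseudoinverse and $C$ is large. ∎

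All charts are shrunk in this way. In particular, $Dy$ is surjective on $U$, and

$$
T_i(x)=Dy(x)^{-1}\big(P_i+\mathbb Ry(x)\big)\qquad\text{for }x\in K_i\cap U.\tag{4.1}
$$

For the family of a chart and fixed velocities $a=(a_i)$, define the *defect*

$$
D_a(p,q,\tau):=\inf\{J(\Gamma)+\|\tau(\Gamma)-\tau\|_1:\Gamma\text{ is a path from $p$ to $q$}\}.
$$

**Lemma 4.2.**

1. *The defect is positively homogeneous and $1$-Lipschitz in each argument. Moreover, $D_a(p,q,\tau+\tau')\le D_a(p,z,\tau)+D_a(z,q,\tau')$.*
2. *If $\zeta:[0,h]\to P_i$ is Lipschitz with $|\dot\zeta-a_i|\le\eta$ a.e., then $D_a(\zeta(0),\zeta(h),he_i)\le\eta h$.*
3. *If $D_{a'}(p,q,\tau)=0$ and $|a_i-a_i'|\le\eta$ for all $i$, then $D_a(p,q,\tau)\le\eta\|\tau\|_1$.*

*Proof.* Part (1) follows by dilating paths, adding jumps at their ends and concatenating them.

For (2), fix $b\in\operatorname{int}P_i$ and $\varepsilon>0$. The curve $\zeta+\varepsilon b$ has positive distance from the complement of $P_i$. Subdivide it finely. Replace each piece of duration $h'$ by a move of that duration followed by a jump of length at most $\eta h'$. Then let $\varepsilon\to0$.

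For (3), apply (2) to every move of a path $\Gamma$ from $p$ to $q$ with velocities $a'$. This gives $D_a(p,q,\tau(\Gamma))\le J(\Gamma)+\eta\|\tau(\Gamma)\|_1$. Let $J(\Gamma)\to0$ and $\tau(\Gamma)\to\tau$. ∎

The next lemma makes no assumption on how often a trajectory meets the constraint boundaries.

**Lemma 4.3.** *Let $(x,\alpha)$ solve (EC), and let $x([s,t])$ lie in a chart. Suppose $|a_i-a_i(x(r))|\le\eta$ for all $i$ and all $r\in[s,t]$. Then*

$$
D_a\Big(y(x(s)),\,y(x(t)),\,\int_s^t\alpha\Big)\le\eta(t-s).
$$

*Proof.* The function $\psi(r):=D_a(y(x(s)),y(x(r)),\int_s^r\alpha)$ is Lipschitz, and $\psi(s)=0$. Let $r$ be a Lebesgue point of $\alpha$ with $\alpha(r)\in\mathcal A(x(r))$. Take paths $\Gamma_m$ as in Definition 3.2, and put $p:=y(x(r))$.

The $\Gamma_m$ are uniformly bounded. By (4.1), for all small $h$ and all $m$, the curve $p+hDy(x(r))\Gamma_m$ is a path for the family of the chart with velocities $a(x(r))$. Therefore

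$$
D_{a(x(r))}\big(p,\ p+hA(x(r))\alpha(r),\ h\alpha(r)\big)=0 .
$$

Lemma 4.2 (1) and (3) give $\psi(r+h)\le\psi(r)+\eta h+o(h)$. Thus $\psi'\le\eta$ a.e. ∎

### 4.2. Limits of feasible trajectories

**Lemma 4.4.** *The set $\mathcal E$ is closed, $\mathcal B\subset\mathcal E\subset\mathcal R$, and Theorem 3.3 (2) holds.*

*Proof.* Elements of $\mathcal A(x)$ are supported in $I(x)$, so $\mathcal E\subset\mathcal R$.

Let $(x,\omega)$ be feasible for (BC). Almost every $t$ with $\omega(t)=e_i$ is a density point of $\{s:x(s)\in K_i\}$ at which $\dot x(t)=f_i(x(t))$. There $f_i(x(t))\in T_i(x(t))$, and a single move shows $e_i\in\mathcal A(x(t))$. Hence $\mathcal B\subset\mathcal E$.

Now let $x_m\to x$ uniformly, where either $x_m\in\mathcal E$ or the $x_m$ are as in Theorem 3.3 (2). A subsequence of the controls $\alpha_m$ converges weakly-$*$ to a control $\alpha$ with values in $S$ that generates $x$. Also, $x$ takes values in $K$.

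Fix a Lebesgue point $t<1$ of $\alpha$. Use the chart at $x(t)$, and put $a:=a(x(t))$. We claim that for small $h>0$ and $m\to\infty$,

$$
D_a\Big(y(x_m(t)),\,y(x_m(t+h)),\,\int_t^{t+h}\alpha_m\Big)\le Ch^2+o(1).\tag{4.2}
$$

In the first case, this is Lemma 4.3 with $\eta=C(h+\|x_m-x\|_\infty)$.

In the second case, consider the part of a grid interval that lies in $[t,t+h]$, and let $i$ be its mode. There $y(x_m)$ is within $C\delta_m$ of $P_i$. Choose $b_i$ with $B(b_i,1)\subset P_i$. Translation by $C\delta_mb_i$ puts this piece of curve into $P_i$, so Lemma 4.2 (2) applies with the same $\eta$. The translations cost at most $C\delta_m(h/\underline\Delta(G_m)+2)=o(1)$ in total. This proves (4.2).

Let $m\to\infty$, divide by $h$, and let $h\to0$. Homogeneity gives $D_a(0,A(x(t))\alpha(t),\alpha(t))=0$. Lifting the corresponding paths by Remark 2.3 shows $\alpha(t)\in\mathcal A(x(t))$. ∎

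### 4.3. Deriving the bound

Lemma 4.3 provides paths but does not bound their number of runs. The following proposition does so. It is proved in Section 5.

**Proposition 4.5** (Compression). *Let $\mathcal P$ have depth at most $d$, and let $\Lambda\ge1$. There is $C=C(\mathcal P,\Lambda)$ with the following property. For all velocities with $|a_i|\le\Lambda$, every $\theta\in(0,1]$ and every path $\Gamma$, there is a path $\Gamma'$ with the same endpoints such that*

$$
\tau(\Gamma')=\tau(\Gamma),\qquad J(\Gamma')\le C\big(J(\Gamma)+\theta\|\tau(\Gamma)\|_1\big),\qquad N(\Gamma')\le C\theta^{-d}.\tag{4.3}
$$

One translation moves a whole run into the interior of its cones. This yields relaxed trajectories with a safety margin.

**Lemma 4.6.** *There are $C,\varepsilon_0>0$ such that the following holds. Let $\theta,\eta\in(0,1]$. Put $\varepsilon:=\theta+\eta$ if $d=0$ and $\varepsilon:=\theta+\eta\theta^{-d-1}$ if $d\ge1$, and assume $\varepsilon\le\varepsilon_0$. Then for every $x^*\in\mathcal E$, there is a control $\alpha:[0,1]\to S$ whose trajectory $x$ satisfies*

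$$
\|x-x^*\|_\infty\le C\varepsilon,\qquad\alpha_i(t)>0\ \Rightarrow\ B(x(t),\eta/C)\subset K_i .
$$

*Proof.* Let $\alpha^*$ be a control for $x^*$ in (EC). Cover the compact set $\Omega:=K\cap B(x_0,F)$ by finitely many charts. Choose $\rho>0$ such that every ball $B(z,2\rho)$ with $z\in\Omega$ lies in one of them. Divide $[0,1]$ into a fixed number of *stages* of length at most $\rho/F$. On a stage $[T_0,T_1]$, use a chart containing $B(x^*(T_0),2\rho)$.

We construct the state $x$ and the time $t$ as functions of an auxiliary parameter. Suppose that a stage is entered with

$$
|x-x^*(T_0)|+|t-T_0|\le C\varepsilon,\qquad B(x,c\eta)\subset K.\tag{4.4}
$$

This holds for the first stage because $x_0\in\operatorname{int}K$. We will traverse the stage and recover (4.4) at $T_1$ with new constants. Since the number of stages is fixed, the final constants depend only on the problem.

The second part of (4.4) implies $B(y(x),c\eta)\subset P_*$ with a smaller $c$. Indeed, following the field $f(\cdot)R(\cdot,w)$ for unit time changes $y$ by $w$ and the state by at most $C|w|$, and $K\cap U=y^{-1}(P_*)$.

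*Step 1: paths on short windows.* Divide the stage into $\lceil1/\theta\rceil$ windows $[\sigma_{l-1},\sigma_l]$ of equal length $h\le\theta$. On window $l$, freeze the velocities at $a(x^*(\sigma_{l-1}))$. By Lemma 4.3, the defect of the window is at most $Ch^2$. Proposition 4.5 therefore gives a path $\Gamma^l$ from $y(x^*(\sigma_{l-1}))$ to $y(x^*(\sigma_l))$ with

$$
J(\Gamma^l)+\Big\|\tau(\Gamma^l)-\int_{\sigma_{l-1}}^{\sigma_l}\alpha^*\Big\|_1\le C\theta h,\qquad N(\Gamma^l)\le C\theta^{-d}.\tag{4.5}
$$

*Step 2: translation.* For each compatible set of modes, fix a vector $b$ such that $B(b,1)$ lies in all of its cones and in $P_*$. Translate the moves of each run by the corresponding $\eta b$. If $d=0$, use one vector $b$ for the whole stage.

Discard the old jumps and join consecutive translated moves by single jumps. Begin with a jump from the current value $y(x)$, and end with a jump to $y(x^*(T_1))+\eta b$ for one of the vectors $b$. Call the resulting curve $\gamma(s)$.

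The translation vector changes at most $C\theta^{-d-1}$ times, and never if $d=0$. By (4.4) and (4.5), the jumps of $\gamma$ have total length at most $C\varepsilon$. On a move in mode $i$, we have $B(\gamma(s),\eta)\subset P_i$. Every vertex has a ball of radius $c\eta$ in $P_*$. By convexity, $B(\gamma(s),c\eta)\subset P_*$ for all $s$.

*Step 3: lifting.* Let $\omega(s):=e_i$ on moves in mode $i$, and $\omega(s):=0$ on jumps. Solve

$$
x'=f(x)\beta,\qquad t'=\|\beta\|_1,\qquad\beta:=\omega+R\big(x,\gamma'-A(x)\omega\big).
$$

While $x$ remains in the chart, Lemma 4.1 gives $\beta\ge0$ and $y(x(s))=\gamma(s)$.

Put $\sigma(s):=\sigma_{l-1}$ on the moves from $\Gamma^l$ and on the jumps directly before them. On the final jump and at the endpoint, put $\sigma(s):=T_1$. Define

$$
g(s):=|x(s)-x^*(\sigma(s))|+|t(s)-\sigma(s)|.
$$

On a move, $\gamma'=A(x^*(\sigma))\omega$, so $\|\beta-\omega\|_1\le Cg$. On a jump, $\|\beta\|_1\le C$. Summing (4.5) over the completed windows, and noting that the current window contributes $O(\theta)$, we obtain

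$$
\int_0^sf(x^*(\sigma))\,\omega=x^*(\sigma(s))-x^*(T_0)+O(\theta),\qquad\int_0^s\|\omega\|_1=\sigma(s)-T_0+O(\theta).
$$

Hence $g(s)\le C\varepsilon+C\int_0^sg$. The parameter interval has bounded length, so Gronwall's inequality gives $g\le C\varepsilon$. For small $\varepsilon_0$, the solution therefore stays within $3\rho/2$ of $x^*(T_0)$ and exists along all of $\gamma$.

If $\beta_i(s)>0$, then $i$ is the mode of the current move or $i\in I_*$. Step 2 and the Lipschitz continuity of $y$ give $B(x(s),c\eta)\subset K_i$. In the same way, $B(x(s),c\eta)\subset K$ for all $s$. Thus (4.4) holds at $T_1$.

*Step 4: physical time.* On moves, $\|\beta\|_1\ge1$. On jumps, $|A(x)\beta|=1$, so $\|\beta\|_1\ge c$. We can therefore use $t$ as the parameter, with control $\alpha:=\beta/\|\beta\|_1$. The last stage ends at a time $1+O(\varepsilon)$. If this exceeds $1$, truncate. Otherwise continue with $\beta^0(x)$, which keeps $y$ constant and so preserves the margin. Since $x^*$ is $F$-Lipschitz, the bound on $g$ gives $\|x-x^*\|_\infty\le C\varepsilon$. ∎

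We use the following known result.

**Theorem 4.7** (Manns, Kirches and Lenders [11, Proposition 3.6]). *There is a constant $C_M$, depending only on $M$, with the following property. For every measurable $\alpha:[0,1]\to S$ and every grid, (SUR-SOS-VC) returns a binary grid control $\omega$ with*

$$
\sup_t\Big\|\int_0^t(\alpha-\omega)\Big\|_\infty\le C_M\bar\Delta .
$$

*It selects mode $i$ only on intervals on which $\alpha_i$ has positive integral.*

*Proof of Theorems 3.3 and 3.4.* Let $x$ and $x_G$ be the trajectories of controls $\alpha$ and $\omega$ as in Theorem 4.7. The maps $t\mapsto f_i(x(t))$ have Lipschitz constants independent of $\alpha$. Integration by parts gives $|\int_0^tf(x)(\alpha-\omega)|\le C\bar\Delta$. Gronwall's inequality then gives $\|x-x_G\|_\infty\le C_*\bar\Delta$, where $C_*$ depends only on $M$ and $f$.

Given $x^*\in\mathcal E$, take $\alpha$ from Lemma 4.6 with $\theta:=\bar\Delta^E$ and $\eta:=C(C_*+F)\bar\Delta$, where $C$ is the constant of that lemma. For $d\ge1$ we have $1-(d+1)E=E$, so $\varepsilon=O(\bar\Delta^E)$ in all cases.

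If $\omega_i(t)=1$, then $\alpha_i(t')>0$ for some $t'$ in the same grid interval. Hence

$$
x_G(t)\in B\big(x(t'),(C_*+F)\bar\Delta\big)\subset K_i .
$$

So $x_G\in\mathcal B_G$ and $\|x_G-x^*\|_\infty=O(\bar\Delta^E)$. Together with Lemma 4.4, this also proves $\overline{\mathcal B}=\mathcal E$.

Compactness of $\mathcal E$ follows from the Arzelà–Ascoli theorem. Finally, using the feedback $\beta^0$ stage by stage produces a feasible pair for (RC) that mixes only modes with identical tangent cones. By Proposition 3.6 (1), $\mathcal E$ is nonempty. The estimate (3.1) follows because $\phi$ is Lipschitz and $\mathcal B_G\subset\mathcal E$. ∎

## 5. Construction Algorithms

### 5.1. Compressing a path

We prove Proposition 4.5 by induction on the depth. At depth zero, take $\Gamma':=\Gamma$. Now let $\mathcal P$ have depth $d\ge1$, and assume the claim for smaller depths.

We may assume $L=\{0\}$. Otherwise, project orthogonally onto $L^\perp$, compress there, and lift from the original initial point with jumps in $L^\perp$. Since $\tau$ is preserved, the lifted endpoint differs from the original one by at most $J(\Gamma)$. One more jump corrects this.

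Let $\gamma:[0,\ell]\to\mathbb R^k$ parametrize $\Gamma$, with $\ell>0$. It is $\Lambda$-Lipschitz. Call a piece of $\Gamma$ *simple* if it lies within one segment, or if it avoids $0$ and satisfies $\int ds/|\gamma(s)|\le1/\theta$.

**Lemma 5.1.** *The conclusion of Proposition 4.5 holds for simple pieces.*

*Proof.* A piece within one segment has $N=1$ and needs no change.

By compactness of the unit sphere and dilation invariance, there is $c_1>0$ with the following property. For every $p\ne0$, the family $\mathcal P$ coincides on $B(p,c_1|p|)$ with some $\mathcal P^z$, $z\ne0$. These finitely many localizations have depth at most $d-1$. Let $C_1$ be a common constant for them in (4.3), and put $c_2:=c_1/(\Lambda(1+C_1))$.

A subpath that starts at $p$ and has parameter length at most $c_2|p|$ stays in this ball, so it is a path for $\mathcal P^z$. Its compression has parameter length at most $(1+C_1)c_2|p|$. It therefore also stays in the ball and is a path for $\mathcal P$. Its runs remain runs for $\mathcal P$: if $b$ is interior to some of the localized cones, then $z+\varepsilon b$ is interior to the corresponding original cones for small $\varepsilon>0$.

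Divide the piece successively into subpaths of parameter length $c_2|p|$, where $p$ is the current starting point, with a possibly shorter last subpath. Each full subpath contributes at least $c_2/(1+\Lambda c_2)$ to $\int ds/|\gamma|$. So there are at most $C/\theta$ subpaths. Compress each into at most $C_1\theta^{-(d-1)}$ runs and concatenate. The bounds on the jumps add up to the bound in (4.3). ∎

**Lemma 5.2.** *There are cuts $0=s_0<\dots<s_m=\ell$ such that all pieces are simple and*

$$
\sum_{0<j<m}|\gamma(s_j)|\le2\theta\ell .
$$

*Proof.* On each segment, the zero set of $\gamma$ is empty, one point, or the whole parameter interval. Whenever it is nonempty, mark a subinterval of the segment that is a relative neighbourhood of it. Choose these subintervals so that the values of $|\gamma|$ at their endpoints sum to at most $\theta\ell$, and cut at these endpoints.

On the unmarked set $Z$, the function $|\gamma|$ is bounded away from zero. Put

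$$
u(s):=\theta\int_{Z\cap[0,s]}\frac{dr}{|\gamma(r)|}.
$$

For a shift $\vartheta\in[0,1)$, also cut at every $s\in Z$ with $u(s)\in\vartheta+\mathbb Z$. All resulting pieces are simple. A change of variables gives

$$
\int_0^1\ \sum_{s\in Z:\ u(s)\in\vartheta+\mathbb Z}|\gamma(s)|\ d\vartheta=\int_Z|\gamma(s)|\,u'(s)\,ds\le\theta\ell .
$$

For some $\vartheta$, the additional cuts therefore contribute at most $\theta\ell$. ∎

The number $m$ of pieces can be arbitrarily large. The following algorithm keeps at most $M+3$ of them.

**Algorithm 5.1** (Cut, select and dilate).

1. Cut $\Gamma$ by Lemma 5.2. Compress the pieces by Lemma 5.1 to obtain $\Gamma_1,\dots,\Gamma_m$. If $m\le2$, return their concatenation.
2. For $1<j<m$, put $\kappa_j:=J(\Gamma_j)+|\gamma(s_{j-1})|+|\gamma(s_j)|$.
3. Choose $\lambda_j\ge0$, at most $M+1$ of them nonzero, such that
$$\sum_{1<j<m}\lambda_j\big(\tau(\Gamma_j),\kappa_j\big)=\sum_{1<j<m}\big(\tau(\Gamma_j),\kappa_j\big).$$
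4. Follow $\Gamma_1$ and jump to $0$.
5. For each $\lambda_j>0$, jump to the start of $\lambda_j\Gamma_j$, follow it, and jump back to $0$.
6. Jump to the start of $\Gamma_m$ and follow it.

Step 3 is possible by Carathéodory's theorem for cones in $\mathbb R^{M+1}$. The output $\Gamma'$ has the same endpoints and the same vector $\tau$ as $\Gamma$. It has at most $(M+3)C\theta^{-d}$ runs, and

$$
J(\Gamma')\le\sum_{j=1}^mJ(\Gamma_j)+2\sum_{0<j<m}|\gamma(s_j)|\le C\big(J(\Gamma)+\theta\|\tau(\Gamma)\|_1\big)+4\theta\ell .
$$

Since $\ell=\|\tau(\Gamma)\|_1+J(\Gamma)$, this proves Proposition 4.5. ∎

### 5.2. Problems that attain the bound

We prove Theorem 3.5. For $d=0$, take the unconstrained modes $\dot u=\pm1$ with $u(0)=0$ and running cost $\min\{|u|,1\}$. The infimum is zero, while every grid interval costs at least $\bar\Delta^2/4$. The gap is thus at least $\bar\Delta/4$.

Let $d\ge1$. The state starts at zero and consists of

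$$
w\in\mathbb R^2,\qquad r_0,\dots,r_d,\qquad u_0,\dots,u_{d+1},\qquad W,\qquad q.
$$

For $0\le j\le d+1$, put $\bar\jmath:=\min\{\max\{j,1\},d\}$. Define the polyhedral cone $Q_j$ by

$$
\begin{gathered}
2jw_1\le w_2\le(2j+1)w_1,\qquad|r_i|,|u_i|\le w_1\quad(0\le i\le\bar\jmath),\\
|u_j|\le r_j\quad\text{if }j\le d,\qquad\qquad r_{j-1}\le0\quad\text{if }j\ge1 .
\end{gathered}
$$

The second line forces oscillations on nested time scales. The first line serves to keep the depth equal to $d$. The modes are as follows.

| Mode | Nonzero rates, apart from $\dot q$ | Allowed in |
|---|---|---|
| travel | one of $\dot w_1,\dot w_2$ equals $\pm1$ | $\mathbb R^n$ |
| correction | one of $\dot r_j,\dot u_j$ with $j\le d$ equals $\pm1$ | $\mathbb R^n$ |
| work | $\dot u_0=\dots=\dot u_{d+1}=\dot W=1$ | $Q_0$ |
| return $j$, for $0\le j\le d+1$ | $\dot u_j=-1$ | $Q_j$ |

In every mode, $\dot q=\min\{|u_{d+1}|,1\}+[\text{the mode is a correction}]$. With a small constant $c_0=c_0(d)>0$, the objective is

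$$
\phi:=q+\sum_{j=0}^d|u_j|+(c_0-W)^+ .
$$

**Lemma 5.3.** *This problem satisfies Assumption 3.1 and has depth $d$.*

*Proof.* Each $Q_j$ has interior points and depends only on $y:=(w,(r_i,u_i)_{i\le d})$. The travel and correction modes are unconstrained, and their $y$-velocities are all signed unit vectors. Translates of $y$ therefore serve as charts. The tangent families are the localizations of the family of all modes.

A point with $w\ne0$ lies in at most one $Q_j$, so localizations at such points are compatible. A point with $w=0$ lies in $Q_j$ exactly if $r_i=u_i=0$ for all $i\le\bar\jmath$. It then lies in the lineality space of $Q_j$, and localization leaves $Q_j$ unchanged.

For $1\le m\le d$, let $\mathcal P_m$ consist of the unconstrained modes and the modes whose cone $Q_j$ has $\bar\jmath\le m$. This family is incompatible because $Q_0$ and $Q_1$ have disjoint interiors. Its lineality space is $\{w=0,\ r_i=u_i=0\text{ for }i\le m\}$. Its incompatible localizations outside this space are exactly $\mathcal P_1,\dots,\mathcal P_{m-1}$. By induction, $\mathcal P_m$ has depth $m$. The full family is $\mathcal P_d$, and it is the tangent family at the origin. ∎

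**Lemma 5.4.** *If $c_0$ is small enough, then $\inf_{\mathcal B}\phi(x(1))=0$.*

*Proof.* The objective is nonnegative along trajectories. Fix an integer $\nu\ge2$ and put $\lambda_j:=c_0\nu^{\,j-d-2}$. Define cycles recursively.

- Cycle $0$ consists of work for time $\lambda_0$, followed by return $0$ for time $\lambda_0$.
- Cycle $j\ge1$ raises $r_{j-1}$ from $0$ to $\lambda_{j-1}$ and performs cycle $j-1$ exactly $\nu$ times. It then lowers $r_{j-1}$ to $0$ and uses return $j$ for time $\lambda_j$.

Perform cycle $d+1$ exactly $\nu$ times. Use travel modes to bring $w$ to $(\lambda_1,0)$ at the start. For each return $j\ge1$, move $w$ to $(\lambda_j,2j\lambda_j)$ beforehand and back afterwards.

Cycle $j$ contains work of total duration $\lambda_j$, and it starts and ends with $u_j=0$. For $j\le d$, it is performed with $r_j=\lambda_j$. All $r_i$ and $u_i$ stay in $[0,\lambda_i]$. Hence every constraint holds.

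Cycle $j$ occurs $c_0/\lambda_j$ times. The total time, including travel, is therefore at most $C(d)c_0$, independently of $\nu$. Choose $c_0$ so that this is at most $1$, and fill the remaining time with travel. At the end, $W=c_0$, all $u_j$ vanish, and $q\le(2d+3)c_0/\nu$. Let $\nu\to\infty$. ∎

**Lemma 5.5.** *On an equidistant grid, every $x\in\mathcal B_G$ satisfies $\phi(x(1))\ge c\bar\Delta^{1/(d+2)}$.*

*Proof.* Let $\varepsilon>\phi(x(1))$. The total correction time, the integral of $|u_{d+1}|$, and each $|u_j(1)|$ with $j\le d$ are at most $\varepsilon$. The set $\mathcal W$ of work times has measure at least $c_0-\varepsilon$. Put $H:=2(2d+3)/c_0$ and $h_j:=(H\varepsilon)^{d+2-j}$. We bound three kinds of exceptional times.

(a) By Markov's inequality, $|u_{d+1}|>h_{d+1}$ on a set of measure at most $1/H$.

(b) Let $j\le d$ and consider

$$
\psi:=(u_j-r_j^+)^+-(-u_j-r_j^+)^+ .
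$$

During work, $\dot\psi=[\,|u_j|>r_j^+\,]$ a.e. During return $j$, the constraint forces $\psi=0$. During corrections, $|\dot\psi|\le1$, and in all other modes $\psi$ is constant. Since $\psi(0)=0$ and $|\psi(1)|\le\varepsilon$, the work times with $|u_j|>r_j^+$ have measure at most $2\varepsilon$.

(c) Let $1\le j\le d+1$. We claim that

$$
\big|\{t\in\mathcal W:\ |u_j(t)|\le h_j,\ r_{j-1}(t)>h_{j-1}\}\big|\le2/H+\varepsilon .
$$

Consider a maximal time interval $Z$ on which return $j$ is not used, and let $\mu(Z)$ be its correction time. At the left end of $Z$ we have $r_{j-1}\le0$, so $r_{j-1}\le\mu(Z)$ throughout $Z$. Thus at most $\varepsilon/h_{j-1}=1/(Hh_j)$ such intervals meet the set in question.

On $Z$, truncate $u_j$ to $[-h_j,h_j]$. The truncation grows at unit rate at almost all work times with $|u_j|\le h_j$, and it decreases only during corrections. These work times therefore have measure at most $2h_j+\mu(Z)$. Summing over the intervals proves the claim.

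The exceptional sets have total measure at most

$$
(2d+3)/H+3(d+1)\varepsilon=c_0/2+3(d+1)\varepsilon .
$$

If $\varepsilon<c_0/(6d+8)$, some work time $t$ in the interior of a grid interval avoids all of them. At this time, $|u_{d+1}|\le h_{d+1}$ by (a). Applying (c) and (b) alternately gives $r_0(t)\le h_0$.

On the grid interval containing $t$, the variable $r_0$ is constant, while $u_0$ increases by $\bar\Delta$ within $[-r_0,r_0]$. Hence

$$
\bar\Delta\le2r_0(t)\le2(H\varepsilon)^{d+2}.
$$

We conclude that $\varepsilon\ge\min\{c_0/(6d+8),\ H^{-1}(\bar\Delta/2)^{1/(d+2)}\}$. Since $\bar\Delta\le1$, the claim follows. ∎

Lemmas 5.3–5.5 and Theorem 3.3 prove Theorem 3.5.

## 6. Concluding Remarks

Under Assumption 3.1, the tolerance decides which problem is approximated. With a sufficiently large multiple of $\bar\Delta$ as tolerance, (SUR-SOS-VC) reaches all of $\mathcal R$ at a linear rate. On equidistant grids with tolerance $o(\bar\Delta)$, the limit is $\mathcal E$. For $d=0$ the two sets agree, and exact feasibility does not lower the order. For $d\ge1$ the sets can differ, and the worst-case order of exactly feasible controls drops to $1/(d+2)$. Since $d\le n$ and the examples have $n=2d+7$, the worst exponent in dimension $n$ is of order $1/n$.

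The exponents are worst-case values for Lipschitz data, and a particular problem may converge faster. We have not treated additional continuous controls, terminal constraints, or the computation of $\mathcal A(x)$ beyond Proposition 3.6.

The steering condition excludes surfaces across which no mode remains available. It cannot simply be dropped from Theorem 3.4. Take two modes with $\dot x=1$, the initial value $x_0=0$, and the sets $K_1=(-\infty,1/\sqrt2\,]$ and $K_2=[1/\sqrt2,\infty)$. Then (BC) is feasible, but no control on an equidistant grid is.

## Appendix A. Proof of Proposition 3.6

(1) Almost every $t$ with $\alpha_i(t)>0$ is a density point of $\{s:x(s)\in K_i\}$. Hence, for a.e. $t$, the vector $v:=f(x(t))\alpha(t)$ lies in every $T_i(x(t))$ with $\alpha_i(t)>0$. Let $b$ be interior to all these cones. Then the whole segment $\varepsilon b+[0,1]v$ is interior to them. Jump to $\varepsilon b$, and cycle through the modes in the proportions $\alpha(t)$ for total duration $1$. For short enough cycles, this is a path with $\tau=\alpha(t)$ and $J=\varepsilon|b|$. Thus $\alpha(t)\in\mathcal A(x(t))$.

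(2) By Remark 2.3, we may work in $\mathbb R$. Suppose the decomposition exists. Each of $\alpha'$ and $\alpha''$ has compatible support and zero velocity, so we can apply the construction in (1) to one after the other.

Conversely, take paths as in Definition 3.2 and split their moves at $0$. Let $\tau'$ collect the moves in $[0,\infty)$ whose mode is not in $I_-$, and let $\tau''$ collect the rest. The latter lie in $(-\infty,0]$, and none has its mode in $I_+$. Up to an error $J$, the number $a\cdot\tau'$ equals the positive part of the endpoint. The endpoints tend to $a\cdot\alpha=0$. A subsequential limit of $(\tau',\tau'')$ is the required decomposition.

(3) Let $P_1,\dots,P_m$ be a minimal incompatible subfamily, so $m\ge2$. By separation, there are vectors $\xi_i$, not all zero, with $\xi_i\cdot y\ge0$ on $P_i$ and $\sum_i\xi_i=0$. Conversely, such a relation excludes a common interior point. Minimality therefore shows that all $\xi_i$ are nonzero. It also shows that every relation $\sum_i\lambda_i\xi_i=0$ has constant coefficients, as one sees by subtracting $\min_i\lambda_i$.

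Hence there are $a_i\in\operatorname{span}\{\xi_j\}$ with $\xi_j\cdot a_i=[i=j]-1/m$, and they satisfy $\sum_ia_i=0$. Use the state $(y,q)$, starting at zero. Give mode $i\le m$ the velocity $(a_i,0)$ and the other constrained modes the velocity $(0,1)$. Add unconstrained modes with velocities $(\pm e_j,1)$, $1\le j\le k$. Then Assumption 3.1 holds.

Put $V(y):=\sum_j(\xi_j\cdot y)^+$, let $C_V$ be its Lipschitz constant, and set $\phi:=V(y)+(C_V+1)q$. Equal weights on the first $m$ modes give the value $0$ in (RC).

Along a trajectory in $\mathcal B$, mode $i\le m$ has $\xi_i\cdot y\ge0$ and $\xi_i\cdot\dot y\ne0$. So $\xi_i\cdot y>0$ at almost all times at which it is used. At most $m-1$ of the numbers $\xi_j\cdot y$ are positive, which gives $\dot V\ge1/m$ at those times. In the other modes, $\dot V\ge-C_V$, so $\phi$ grows at rate at least $1$. Thus $\phi(x(1))\ge1/m$ on $\mathcal B$, and by Theorem 3.3 also on $\mathcal E$. ∎
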